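# A Complete Calculus for Lower Bounds on Probabilistic Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several dependencies hold in a table with at least given strengths. How strong must another dependency be? We study this question for dependencies between arbitrary nonempty sets of fields, in finite tables with unrestricted values and possibly repeated rows.

For the measure *pdep* we give the exact answer. It is the value of the linear program of classical probability logic. Among measures that average a normalized impurity, none gives better guarantees, and *pdep* is the largest that gives the same ones. For the normalized measures τ and μ, only some of the premises can be used, and we find them in polynomial time. The same program, applied to those premises, gives the worst-case error within a factor that tends to 1 as the permitted errors tend to 0 on a fixed set of fields.

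## 1 Introduction

Functional dependencies are useful largely because one can reason with them. The rules of Armstrong (1974) produce all consequences of a set of dependencies, and every false inference is refuted by a table of two rows (Sagiv et al. 1981). This is what allows us to remove redundant dependencies and to skip tests during a search.

Dependencies found in real data are seldom exact. Piatetsky-Shapiro and Matheus (1993) proposed to grade them by the probabilistic dependency *pdep*, by its normalization τ (Goodman and Kruskal 1954), and by a chance-corrected measure μ. The comparative study of Parciak et al. (2024) recommends the positive part of μ for practical use, and discovery algorithms are now built on it (Wan and Han 2026). To play the role of functional dependencies, these measures also need a theory of inference.

Inference has been studied for two other measures. For $g_3$, the fraction of rows that must be deleted (Kivinen and Mannila 1995), Väänänen (2017) proposed Armstrong's rules with errors added along a derivation. Fröhlich et al. (2026) showed that these rules are complete for single fields with rational errors, but incomplete in general. For conditional entropy, adding errors is also sound (Dalkilic and Robertson 2000, Kenig and Suciu 2022). The best entropy bound is known for restricted premises, such as those with single-field left sides (Abo Khamis et al. 2020, Im et al. 2022). To our knowledge, the literature has no complete calculus for arbitrary left sides for any of the measures compared by Parciak et al.

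In this paper we give such a calculus for *pdep* (Theorem 1). Read each field as a propositional variable, each dependency as an implication, and its *pdep* as the probability of that implication. Then the valid inferences are exactly those of ordinary probability logic (Hailperin 1965, Nilsson 1986). This does not follow directly from the definition, since dependencies with different left sides are measured on different probability spaces. The resulting bounds can beat the additive ones by a factor proportional to the number of fields.

The calculus also singles out *pdep* among averages of a normalized impurity (Theorem 2). This complements the axiomatic case made for entropy by Giannella and Robertson (2004). As a consequence, we determine the worst-case $g_3$ error within a factor of 2.

Finally, we treat τ and μ (Theorem 3). Neither is transitive. We determine exactly which inferences survive when the permitted errors are small, and we find the worst-case error to first order.

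Our premises are always lower bounds on the strength of a dependency. We do not consider premises saying that a dependency is weak, or bounds on the number of values of a field.

## 2 A Calculus for Probabilistic Dependencies

A table has a finite set $F$ of fields and $N\ge2$ rows, which may repeat. For $X\subseteq F$, an *$X$-group* is a maximal set of rows that agree on $X$. We write $XU$ for $X\cup U$.

An *$X$-pair* is obtained by choosing a row uniformly, and then choosing a second row uniformly from the same $X$-group, with replacement. The measure $pdep(X,Y)$ is the probability that an $X$-pair agrees on $Y$. This is formula (3) of Piatetsky-Shapiro and Matheus (1993). We work with the error

$$e(X,Y)=1-pdep(X,Y).$$

Let Σ be a list of *premises* $U_i\to V_i$ with *tolerances* $\varepsilon_i\in[0,1]$, for $i=1,\dots,m$. A premise is *exact* if its tolerance is 0. Let $X\to Y$ be the *conclusion*. The sets $U_i,V_i,X,Y$ are nonempty.

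> **Definition 1.** For a measure $f$, the *worst-case error* $W_f$ is the supremum of $\min(1,\,1-f(X,Y))$ over all tables in which $f(U_i,V_i)\ge1-\varepsilon_i$ for every $i$.

A set of fields $C$ *violates* $U\to V$ if $U\subseteq C$ and $V\not\subseteq C$. A pair of rows violates $U\to V$ if the set of fields on which they agree does so.

A *cover* is a list of weights $\lambda_i\ge0$ such that

$$\sum_{i:\ C\text{ violates premise }i}\lambda_i\ \ge\ 1\qquad\text{for every }C\text{ that violates }X\to Y. \tag{1}$$

Let $L=L(\Sigma,X\to Y)$ be the minimum of $\sum_i\lambda_i\varepsilon_i$ over all covers, with $L=\infty$ if there is no cover.

A *packing* gives a weight $w_C\ge0$ to each $C$ that violates $X\to Y$, in such a way that

$$\sum_{C:\ C\text{ violates premise }i}w_C\ \le\ \varepsilon_i\qquad\text{for every }i. \tag{2}$$

By linear programming duality, $L$ is the supremum of the total weight $\sum_Cw_C$ of a packing.

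Let $\mathrm{cl}_\Sigma(X)$ be the usual closure of $X$ under Σ, ignoring tolerances. If it does not contain $Y$, then it violates the conclusion and no premise, so $L=\infty$. Otherwise, at most $|F|$ premises enlarge the set while the closure is computed, and giving them weight 1 produces a cover. Hence

$$L<\infty\iff Y\subseteq \mathrm{cl}_\Sigma(X),\qquad\text{and then}\quad L\le |F|\max_i\varepsilon_i. \tag{3}$$

**Theorem 1.** *For every cover λ, every table satisfies*

$$e(X,Y)\le\sum_i\lambda_i\,e(U_i,V_i). \tag{4}$$

*This rule is complete: $W_{pdep}=\min(1,L)$.*

The key step is that all premises can be tested on the probability space of the conclusion, at no loss.

**Lemma 1.** *For any sets $X,U,V$, possibly empty, an $X$-pair violates $U\to V$ with probability at most $e(U,V)$.*

*Proof:* For a set $S$ of rows, let $G(S)$ be the probability that two independent uniform rows of $S$ differ on $V$. For every $Z\subseteq F$,

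$$e(Z,V)=\sum_{Z\text{-groups }S}\frac{|S|}{N}\,G(S).$$

An $X$-pair violates $U\to V$ exactly when its rows lie in one $XU$-group and differ on $V$. Let $S$ be an $XU$-group, and let $S'$ be the $X$-group that contains it. Both rows fall in $S$ with probability $(|S|/N)(|S|/|S'|)$. Given this event, they are independent and uniform in $S$. So the probability of a violation is

$$\sum_{XU\text{-groups }S}\frac{|S|}{N}\,\frac{|S|}{|S'|}\,G(S)\ \le\ e(XU,V).$$

Now $G(S)=1-\sum_jp_j^2$ is a concave function of the distribution $p$ of $V$ in $S$. Splitting the $U$-groups into $XU$-groups therefore cannot increase its weighted average, and $e(XU,V)\le e(U,V)$. ∎

For lower bounds we use *block tables*. Take sets $C_1,\dots,C_k\subseteq F$ and positive rational masses $v_j$ with sum 1. Let $N$ be a multiple of their common denominator. Block $j$ has $v_jN$ rows. In this block the fields of $C_j$ are constant, and every other field has a different value in each row. Different blocks share no values.

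For nonempty $U$, block $j$ is a single $U$-group if $U\subseteq C_j$, and otherwise it splits into single rows. Therefore

$$e(U,V)=\sum_{j:\ C_j\text{ violates }U\to V}\Bigl(v_j-\frac1N\Bigr). \tag{5}$$

*Proof of Theorem 1:* Draw an $X$-pair. By (1), the indicator that it violates $X\to Y$ is at most the λ-weighted sum of the indicators that it violates the premises. Taking expectations and applying Lemma 1 gives (4). Hence $W_{pdep}\le\min(1,L)$.

Conversely, take a rational packing of total weight $\ell<1$. Such totals come arbitrarily close to $\min(1,L)$. Form a block of mass $w_C$ for each $C$ of positive weight, and a block of mass $1-\ell$ for the empty set, which violates nothing. By (2) and (5), every premise holds, and $e(X,Y)\to\ell$ as $N\to\infty$. ∎

The proof of (4) also allows empty left sides. One instance, which we use later, is

$$e(X,Z)\le e(X,Y)+e(Y,Z). \tag{6}$$

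**Example.** Suppose that $X\to A_j$ has tolerance ε for $j=1,\dots,n$, and that any $t$ of the fields $A_j$ determine $Y$ exactly. A derivation of $X\to Y$ must use $t$ of the inexact premises, so adding errors gives only $t\varepsilon$. However, a set that violates the conclusion and no exact premise omits at least $n-t+1$ of the $A_j$. Rule (4) therefore gives

$$e(X,Y)\le\frac{n\varepsilon}{n-t+1}. \tag{7}$$

For $n=2t-1$ this is at most $2\varepsilon$, however large $t$ is. Table 1 attains (7) for $n=3$ and $t=2$. It has $pdep(X,A_j)=2/3$ for each $j$, and $pdep(X,Y)=1/2$.

Table 1: A worst-case table

| $X$ | $A_1$ | $A_2$ | $A_3$ | $Y$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 |
| 1 | 1 | 2 | 2 | 2 |
| 2 | 3 | 3 | 3 | 3 |
| 2 | 4 | 3 | 4 | 4 |
| 3 | 5 | 5 | 5 | 5 |
| 3 | 6 | 6 | 5 | 6 |

### 2.1 Computing the bound

Essentially the same program is known in query size estimation as the coverage bound, where it is in general only a lower estimate of the best entropy bound. Im et al. (2022) showed that it is NP-hard to compute, and solved it by flows for single-field left sides. Theorem 1 turns such facts into statements about *pdep*. We include short proofs.

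**Corollary 1.** *For rational tolerances and a rational ε, deciding whether $W_{pdep}\le\varepsilon$ is coNP-complete. If every $U_i$ is a single field, then $W_{pdep}$ can be computed in polynomial time.*

*Proof:* Add the constraint $\sum_Cw_C\le1$ to (2). An optimal vertex has at most $m+1$ nonzero weights, each of polynomial length. It certifies $W_{pdep}>\varepsilon$ whenever that is true.

For hardness, take an instance of not-all-equal 3SAT (Schaefer 1978) with $n$ variables. Use fields $X$ and $Y$ and one field for each of the $2n$ literals. Let $X$ determine each literal with tolerance $1/2$. Let $Y$ be determined exactly by each pair of opposite literals, by the literals of each clause, and by the negated literals of each clause.

A solution and its complement, each taken together with $X$, form a packing with two weights equal to $1/2$. In that case $W_{pdep}=1$. If there is no solution, then every set that violates the conclusion and no exact premise omits at least $n+1$ literals. In that case $L\le n/(n+1)$.

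For single-field left sides, make a graph with a node for each field and each premise. Join $U_i$ to node $i$ with capacity $\lambda_i$, and join node $i$ to the fields of $V_i$ with infinite capacity. The cheapest cut whose source side contains exactly the fields $C$ has the sum in (1) as its capacity. So λ is a cover exactly when a unit of flow can be sent from $X$ to each field of $Y\setminus X$ separately. This gives a linear program of polynomial size. ∎

## 3 Other Dependency Measures

Many measures are obtained by averaging an impurity over groups. Call φ a *normalized impurity* if it is a function of the multiset of nonzero probabilities of a finite distribution and has these properties:

- $0\le\varphi\le1$;
- φ vanishes on point masses;
- $\varphi(u_n)\to1$, where $u_n$ is the uniform distribution on $n$ values.

Define

$$e_\varphi(X,Y)=\sum_{X\text{-groups }S}\frac{|S|}{N}\,\varphi(\text{distribution of }Y\text{ in }S),$$

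and let $W_\varphi$ be the worst-case error of the measure $1-e_\varphi$. The Gini impurity $G(p)=1-\sum_jp_j^2$ gives *pdep*. The impurity $1-\max_jp_j$ gives the error $g_3$.

**Theorem 2.** *Let φ be a normalized impurity.*

*(a) For all premises and conclusions, $W_\varphi\ge W_{pdep}$.*

*(b) Let $c>0$. If $W_\varphi\le cL$ for all sets of fields, premises and conclusions, then $e_\varphi(X,Y)\ge e(X,Y)/c$ in every table.*

*In particular, pdep is the pointwise largest measure of this form that obeys rule (4).*

*Proof:* (a) In a block table, a violating block contributes $v_j\varphi(u_{v_jN})$ to $e_\varphi$, and the other blocks contribute nothing. This contribution is at most $v_j$ and tends to $v_j$. So the tables in the proof of Theorem 1 give $W_\varphi\ge\min(1,L)$.

(b) It is enough to prove $\varphi(p)\ge G(p)/c$ for every rational distribution $p$ that is not a point mass. Take a column of $n$ entries with distribution $p$. Build a table of $n$ rows with a constant field $X$, a field $Y$ whose values are all distinct, and $M=n!$ further fields $A_\pi$, one for each permutation π of the column.

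By symmetry, any two different rows differ in exactly $qM$ of the fields $A_\pi$, where

$$q=\frac{n}{n-1}\,G(p)\ge G(p)>0.$$

The table therefore satisfies the following premises for $e_\varphi$. Each $X\to A_\pi$ has tolerance $\varphi(p)$, and each set of more than $(1-q)M$ of the $A_\pi$ determines $Y$ exactly.

A set that violates $X\to Y$ and no exact premise omits at least $qM$ of the $A_\pi$. So weight $1/(qM)$ on each $X\to A_\pi$ and weight 1 on the other premises is a cover, and $L\le\varphi(p)/q$. Consequently

$$\varphi(u_n)=e_\varphi(X,Y)\le cL\le c\,\varphi(p)/G(p).$$

Let $n\to\infty$ through multiples of the denominators of $p$. ∎

**Corollary 2.** *The worst-case $g_3$ error lies between $\min(1,L)$ and $2L$. The factor 2 cannot be replaced by a smaller constant.*

*Proof:* We have $1-\max_j p_j\le G(p)\le2(1-\max_j p_j)$, so $g_3\le e\le2g_3$. The upper bound now follows from (4), and the lower bound is Theorem 2(a). For $p=(1-\eta,\eta)$ with $\eta\le1/2$, the ratio of $G(p)$ to $1-\max_j p_j$ is $2(1-\eta)$. So Theorem 2(b) excludes every $c<2$. ∎

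By (7), the additive rules can miss the worst-case $g_3$ error by a factor proportional to $|F|$. For conditional entropy, no constant multiple of $L$ is a valid bound. In the table used for Theorem 2(b), $H(Y\mid X)=\log n$, while $L$ stays bounded when the tolerances are $H(p)$.

## 4 The Normalized Measures

Let $d_X$ be the number of $X$-groups, and put

$$h(Y)=e(\emptyset,Y),\qquad s(X)=\frac{N-d_X}{N-1}.$$

The normalized measures are given by

$$1-\tau(X,Y)=\frac{e(X,Y)}{h(Y)},\qquad 1-\mu(X,Y)=\frac{e(X,Y)}{h(Y)\,s(X)}. \tag{8}$$

Both measures are taken to be 1 when $e(X,Y)=0$. This is the only case in which a denominator can vanish. The measure μ can be negative, and the minimum in Definition 1 amounts to using its positive part in the conclusion.

Normalization breaks transitivity. Take fields $(X,Z,Y)$, with 50 rows $(1,1,0)$, 50 rows $(2,2,0)$ and one row $(1,3,1)$. Then $\tau(X,Z)\approx0.96$ and $\tau(Z,Y)=1$, but $\tau(X,Y)\approx0.01$. For μ the values are about 0.96, 1 and 0. The first premise is of no help because its denominator is much larger than that of the conclusion.

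We therefore look for the premises whose denominators are controlled by that of the conclusion.

> **Definition 2.** Put $Y^+=\mathrm{cl}_\Sigma(Y)$.
>
> The set $\Sigma_\tau$ consists of the exact premises and the premises $U\to V$ with $V\subseteq Y^+$.
>
> To obtain Δ, start from Σ. While the current set Γ has an inexact premise $U\to V$ with $X\not\subseteq\mathrm{cl}_\Gamma(U)$, delete that premise.
>
> Finally, $\Sigma_\mu=\Sigma_\tau\cap\Delta$.

These sets can be computed in polynomial time. The order of deletion does not matter, since Δ is the largest subset of Σ from which nothing can be deleted. The deletion procedure, and the graded masses in Appendix A.3, adapt ideas from the logic of conditionals (Adams 1975, Pearl 1990).

Write $L_\tau=L(\Sigma_\tau,X\to Y)$ and $L_\mu=L(\Sigma_\mu,X\to Y)$. Also put

$$\delta_Y=\max_{\substack{U\to V\in\Sigma_\tau\\ \text{inexact}}}L(\Sigma_\tau,Y\to V),\qquad 
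\delta_X=\max_{\substack{U\to V\in\Delta\\ \text{inexact}}}L(\Delta,U\to X),$$

where an empty maximum is 0. Every premise used in computing $Y^+$ belongs to $\Sigma_\tau$. So by (3), both numbers are at most $\theta=|F|\max_i\varepsilon_i$.

**Theorem 3.** *Let $f$ be τ or μ. If $L_f=\infty$, then $W_f=1$. If $L_f$ is finite, then*

$$W_f\ge\frac{L_f}{1+L_f}. \tag{9}$$

*In the other direction,*

$$W_\tau\le\frac{L_\tau}{1-\delta_Y}\quad\text{if }\delta_Y<1,\qquad\quad
W_\mu\le\frac{L_\mu}{(1-\delta_X)(1-\delta_Y)}\quad\text{if }\delta_X,\delta_Y<1. \tag{10}$$

Appendix A contains the proof.

When $\theta<1$, there are thus only two possibilities. If $X\to Y$ does not follow from $\Sigma_f$ by Armstrong's rules, then no positive strength can be guaranteed for it. If it does follow, then

$$\frac{L_f}{1+\theta}\le W_f\le\frac{L_f}{(1-\theta)^2}.$$

The first possibility persists however small the nonzero tolerances are.

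### 4.1 Dependency networks

When all dependencies are between single fields, the premises form a directed graph.

**Corollary 3.** *Fix such a graph and two different fields $X,Y$. Let all tolerances be positive and tend to 0. The worst-case error of $X\to Y$ tends to 0 under the following conditions, and otherwise it equals 1.*

| Measure | Condition |
|---|---|
| *pdep* | There is a directed path from $X$ to $Y$. |
| τ | There is an arc from $X$ into the strongly connected component of $Y$. |
| μ | $X\to Y$ is an arc, or $X$ and $Y$ lie in the same strongly connected component. |

*Proof:* By (3) and Theorems 1 and 3, we must decide whether Σ, $\Sigma_\tau$ or $\Sigma_\mu$ contains a path from $X$ to $Y$.

A path from $X$ to $Y$ lies in $\Sigma_\tau$ exactly when all its vertices after the first can be reached from $Y$. These vertices then belong to the component of $Y$.

For μ, an arc $X\to Y$ always belongs to $\Sigma_\mu$. So do all arcs inside a component that contains both $X$ and $Y$. Conversely, consider a path from $X$ to $Y$ with at least two arcs of $\Sigma_\mu$. Its second vertex can be reached from $Y$ and can reach $X$. Hence $X$ and $Y$ lie in one component. ∎

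In particular, the arcs of an acyclic network of inexact τ or μ dependencies guarantee no positive strength for any other ordered pair of different fields. Removing an arc because a longer path parallels it loses information.

## 5 Summary

We have solved the problem of inferring lower bounds on *pdep* from other lower bounds, for dependencies between arbitrary nonempty sets of fields. A single rule is sound and complete, and it coincides with probability logic. No average of a normalized impurity supports stronger inferences, and *pdep* is the largest such measure that obeys the rule.

For τ and μ we identified the usable premises and determined the worst-case error to first order in the tolerances. We have not determined it exactly, and our upper bounds for these two measures need the conditions in (10).

## A Analysis of Inference for τ and μ

This appendix proves Theorem 3. We write $e_i=e(U_i,V_i)$.

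### A.1 Upper bounds

Take a table that satisfies the premises for τ or for μ. Since $s\le1$, in both cases $e_i\le\varepsilon_ih(V_i)$.

Let $H$ be the largest $h(V_i)$ among the inexact premises of $\Sigma_\tau$, or 0 if there are none. Every premise of $\Sigma_\tau$ has $e_i\le\varepsilon_iH$. If $V$ attains the maximum, then (6) and (4) give

$$H=h(V)\le h(Y)+e(Y,V)\le h(Y)+\delta_YH.$$

Thus $H\le h(Y)/(1-\delta_Y)$. Rule (4) for $\Sigma_\tau$ gives $e(X,Y)\le L_\tau H$ when $L_\tau$ is finite, which proves (10) for τ.

For μ we must also control $s$. Add a field $I$ that contains the row number. For every $Z\subseteq F$,

$$e(Z,I)=\frac{N-d_Z}{N}=\kappa\,s(Z),\qquad\text{where }\kappa=\frac{N-1}{N}.$$

Let $S$ be the largest $s(U_i)$ among the inexact premises of Δ, or 0 if there are none. Since $h\le\kappa$, every premise of Δ has $e_i\le\varepsilon_i\kappa S$. If $U$ attains the maximum, then

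$$\kappa S=e(U,I)\le e(U,X)+e(X,I)\le\delta_X\kappa S+\kappa\,s(X).$$

Thus $S\le s(X)/(1-\delta_X)$. Every premise of $\Sigma_\mu$ has $e_i\le\varepsilon_iHS$. Rule (4) gives $e(X,Y)\le L_\mu HS$ when $L_\mu$ is finite, which proves (10) for μ.

### A.2 Lower bound for τ

For both lower bounds, take a rational packing $w$ for $\Sigma_f$, of total weight ℓ, in which (2) is strict for every inexact premise of $\Sigma_f$. Such totals come arbitrarily close to $L_f$, and are arbitrarily large if $L_f=\infty$. It is therefore enough to prove $W_f\ge\ell/(1+\ell)$. We keep only the sets $C$ of positive weight. None of them violates an exact premise.

For τ, choose a positive integer $q$ such that all $qw_C$ are integers. Take two rows $a$ and $b$ that agree exactly on $Y^+$, and repeat each of them $n$ times. A *noise row of type $C$* agrees with $a$ on $C$, and its other values occur nowhere else. Add $qw_C$ noise rows of each type $C$, and $q$ noise rows of type ∅. We let $n\to\infty$ with $q$ fixed.

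Let $U\to V$ be a premise or the conclusion. If $a$ and $b$ agree on $U$, then they agree on $V$, because $Y^+$ is closed under Σ and contains $Y$. A noise row whose type does not contain $U$ is a $U$-group by itself. So only the $U$-group of $a$ can contribute to $e(U,V)$.

Suppose this group has $M$ rows, so that $M\ge n$. Let $t$ be the number of noise rows whose type violates $U\to V$. These rows lie in the group, and their $V$-values differ from each other and from that of $a$. All other rows of the group have the $V$-value of $a$. Hence

$$N\,e(U,V)=M-\frac{(M-t)^2+t}{M}=2t-\frac{t(t+1)}{M}\ \longrightarrow\ 2t. \tag{11}$$

For nonempty $V\subseteq Y^+$, the same calculation on the whole table gives $N\,h(V)\to2t'$, where $t'$ counts the noise rows whose type does not contain $V$. We always have $t'\ge q$, and for $V=Y$ we have $t'=q(1+\ell)$. For $V\not\subseteq Y^+$ we have $h(V)\to1/2$.

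There are three kinds of premises.

- An exact premise has $t=0$, so it holds exactly.
- An inexact premise of $\Sigma_\tau$ has $1-\tau\to t/t'\le t/q<\varepsilon_i$.
- Any other premise is inexact and has $V_i\not\subseteq Y^+$, so $1-\tau\to0<\varepsilon_i$.

All premises therefore hold for large $n$. For the conclusion, $t=q\ell$, and so $1-\tau(X,Y)\to\ell/(1+\ell)$.

### A.3 Lower bound for μ

We use block tables. As $N\to\infty$, for nonempty $U$ and $V$,

$$e(U,V)\to\sum_{C_j\text{ violates }U\to V}v_j,\qquad s(U)\to\sum_{C_j\supseteq U}v_j,\qquad h(V)\to1-\sum_{C_j\supseteq V}v_j^2. \tag{12}$$

Below, $e$, $s$ and $h$ denote these limits. We will arrange that no block violates an exact premise, and that each inexact premise holds strictly in the limit, with a positive denominator. The finite tables then satisfy all premises for large $N$.

Suppose that $r$ premises were deleted in Definition 2, and number them $1,\dots,r$ in order of deletion. Let $D_t$ be the closure of $U_t$ under the premises present just before premise $t$ was deleted. Then

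$$U_t\subseteq D_t,\qquad X\not\subseteq D_t,$$

and the only premises that $D_t$ can violate are $1,\dots,t-1$. The sets $Y^+$, $F$ and ∅ violate no premise and do not violate the conclusion.

Let β be a small positive rational, and put $\alpha=\beta^{2r+2}$. All estimates below are for $\beta\to0$.

**Case 1: $X\not\subseteq Y^+$.** Use the following blocks.

| Set | $Y^+$ | each $D_t$ | $F$ | each $C$ | ∅ |
|---|---|---|---|---|---|
| Mass | $1-\beta$ | $\beta^{2t}$ | $\alpha$ | $2\alpha\beta w_C$ | the rest |

The remaining mass is $\beta-O(\beta^2)$, which is positive.

By (12), $h(V)\sim2\beta$ for nonempty $V\subseteq Y^+$, and $h(V)\to1$ for $V\not\subseteq Y^+$. Also $s(U)\ge\alpha$ for every nonempty $U$, and $s(U_t)\ge\beta^{2t}$ for each deleted premise $t$.

Only $F$ and the sets $C$ contain $X$. Hence $s(X)\sim\alpha$ and $e(X,Y)=2\alpha\beta\ell$, so that

$$1-\mu(X,Y)\to\ell.$$

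There are four kinds of premises.

- An exact premise is violated by no block.
- A deleted premise $t$ can be violated only by the $D_{t'}$ with $t'>t$ and by the sets $C$. Its error is $O(\beta^{2t+2})$, and its denominator in (8) is at least $\beta^{2t+1}$. The ratio tends to 0.
- A premise of $\Delta\setminus\Sigma_\tau$ has error at most $2\alpha\beta\ell$ and denominator at least $(1-o(1))\alpha$. The ratio tends to 0.
- An inexact premise $i$ of $\Sigma_\mu$ has error $2\alpha\beta\sum w_C$, where the sum is over the sets $C$ that violate it. Its denominator is at least $(1-o(1))2\alpha\beta$. Since (2) is strict, the ratio is below $\varepsilon_i$ for small β.

Hence $W_\mu\ge\min(1,\ell)\ge\ell/(1+\ell)$.

**Case 2: $X\subseteq Y^+$.** Replace each set $C$ by $C'=C\cap Y^+$, which still violates the conclusion. Suppose that $C'$ violates a premise $U\to V$. Then $U\subseteq Y^+$, and so $V\subseteq Y^+$. Thus the premise belongs to $\Sigma_\tau$, and $C$ violates it too.

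Use the following blocks.

| Set | each $D_t$ | $F$ | each $C'$ | ∅ |
|---|---|---|---|---|
| Mass | $\beta^{2t}$ | $\alpha$ | $\alpha w_C$ | the rest |

Now $h(V)\to1$ for every nonempty $V$. We check the same four kinds of premises.

- An exact premise is violated by no block.
- A deleted premise $t$ has error $O(\beta^{2t+2})$ and $s(U_t)\ge\beta^{2t}$. Its ratio tends to 0.
- A premise of $\Delta\setminus\Sigma_\tau$ is violated by no block.
- An inexact premise $i$ of $\Sigma_\mu$ has error at most $\alpha\sum w_C$, where the sum is over the sets $C$ that violate it. Also $s(U_i)\ge\alpha$. Its ratio is below $\varepsilon_i$ for small β.

Finally, $e(X,Y)=\alpha\ell$ and $s(X)=\alpha(1+\ell)$. Hence $1-\mu(X,Y)\to\ell/(1+\ell)$.

This completes the proof of Theorem 3. ∎
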